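\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\let\eps=\varepsilon
\let\wto=\rightharpoonup
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\Haus}{\mathcal{H}^{d-1}}
\newcommand{\Lie}{\mathcal{L}_X}
\newcommand{\mm}{\mathfrak{m}}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title[Junctions in the accelerated Allen-Cahn equation]{Convergence of the vector-valued accelerated Allen-Cahn equation to smooth interface motions with junctions}
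\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the damped hyperbolic system which arises when a Ginzburg-Landau functional with several potential wells is minimized by a momentum method. As the width of the phase fields tends to zero, we prove that solutions with well-prepared initial data converge to a moving partition whose interfaces obey the law $\partial_tv=(1-v^2)(h-\alpha v)$ and whose junctions obey Young's law in their own rest frame. The result holds in any dimension $d\geq2$, with or without friction, in every backward light cone in which this motion has a smooth solution that is slower than light. Besides regularity and growth, we only require of the potential that its surface tensions are the edge lengths of a non-degenerate simplex, as they are for the symmetric potentials of multi-class classification. Nothing is assumed about transition profiles or junction profiles. The proof passes to the limit in the stress-energy tensor and establishes weak-strong uniqueness for the limit by an explicit Lorentzian calibration. It gives no rate in the width parameter.
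\end{abstract}

\maketitle

\section{Introduction}

Where three soap films meet, they do so at equal angles. Plateau recorded this rule in the nineteenth century, and in the form associated with Young and Herring it also governs immiscible fluids and grain boundaries. It expresses a balance of surface tensions and appears whenever a weighted perimeter is minimized over partitions into three or more parts. The same variational problem underlies the classification of data into several classes by perimeter minimization.

In computations, the weighted perimeter is often replaced by the Ginzburg-Landau functional
\[
F_\eps(u)=\int\frac\eps2\,\|\nabla u\|^2+\frac{W(u)}\eps\,\d x
\]
for vector-valued $u$ and a potential $W$ with one well per phase. Akande, Dondl, Gupta, Onwunta and Wojtowytsch \cite{ADG} propose to minimize $F_\eps$ with momentum. In continuous time, this leads to the `accelerated Allen-Cahn equation'
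\begin{equation}\label{eq pde}
\partial_{tt}u+\alpha\,\partial_tu=\Delta u-\frac{\nabla W(u)}{\eps^2}.
\end{equation}
For two phases, they argue by formal expansion that the normal velocity $v$ and the mean curvature $h$ of the interface satisfy
\begin{equation}\label{eq law}
\partial_tv=(1-v^2)(h-\alpha v)
\end{equation}
in the limit $\eps\to0$, and that $F_\eps$ approaches a `velocity-adjusted' perimeter. Their classification experiments use a graph version of the vector-valued equation, for which they derive no singular limit.

With three or more phases, \eqref{eq law} does not determine the motion. One needs to know at which angles the interfaces meet, and whether a moving junction radiates or stores energy. We show that, for smooth motions, it does neither to leading order, and that the angles are determined by
\begin{equation}\label{eq young}
\frac{\sigma_{ij}\,n_{ij}}{\sqrt{1-v_{ij}^2}}+\frac{\sigma_{jl}\,n_{jl}}{\sqrt{1-v_{jl}^2}}+\frac{\sigma_{li}\,n_{li}}{\sqrt{1-v_{li}^2}}=0.
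\end{equation}
Here $\sigma_{ij}$, $n_{ij}$ and $v_{ij}$ are the surface tension, unit normal and normal velocity of the interface between phases $i$ and $j$. In contrast to the gradient flow, the angles depend on the velocity. If the tensions are equal and a planar junction travels at speed $c$ along one of its arms, the other two arms enclose the angle $2\arctan\sqrt{3/(1-c^2)}$, which is $120^\circ$ only at rest.

We obtain the following results for potentials which satisfy conditions (W1) and (W2) below.

\begin{enumerate}
\item For all initial data of bounded energy, solutions of \eqref{eq pde} converge along a subsequence to a generalized interface motion (Theorem \ref{theorem compactness}). Singularities are allowed here.

\item A generalized motion coincides with a smooth solution of \eqref{eq law} and \eqref{eq young} with the same initial position, energy and momentum, in every backward light cone in which the smooth solution exists. This is stable under small errors in the initial energy and momentum (Theorem \ref{theorem stability}).

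\item In such a cone, solutions of \eqref{eq pde} with well-prepared data therefore converge to the smooth solution, and so does their stress-energy tensor (Theorem \ref{theorem main}). No assumption is made on the phase fields at positive times. The result covers every dimension $d\geq2$ and junctions of up to $d+1$ phases, and it justifies the velocity-adjusted perimeter (Corollary \ref{corollary rest}).

\item Well-prepared data exist for every smooth solution. Every analytic motion of a triple junction which is slower than light belongs locally to a smooth solution, and planar networks with compatible data have a smooth evolution for a short time (Appendices \ref{appendix data} and \ref{appendix existence}).
\end{enumerate}

For two phases, the limit was found formally in \cite{Neu} without friction and in \cite{RN} with friction. For $\alpha=0$ it was proved, with error estimates, by Jerrard \cite{Jer}, whose theorem is the closest predecessor of ours. A refined construction is given in \cite{dPJM}, and a conditional result based on the stress-energy tensor in \cite{BNO}. Junctions of domain walls and the balance of forces at junctions of relativistic strings are familiar in physics \cite{GT,CKS}, so we do not claim \eqref{eq young} as a new law. To our knowledge, however, the motion of junctions has not been derived rigorously from a wave equation before, even for $\alpha=0$ and $d=2$.

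More is known about the parabolic system. Its limit was identified formally in \cite{BR} and proved in \cite{LS} under the assumption that the energies converge. Fischer and Marveggio \cite{FM} prove convergence to smooth solutions, with a rate, for potentials with a special structure. For recent work, see also \cite{LT,DFWW}.

Our proof borrows from this theory. We measure the distance to a smooth partition by a relative energy built from a time-dependent paired calibration. This idea is due to Fischer, Hensel, Laux and Simon \cite{FHLS}, who build on \cite{LM,JS}. The strategy of passing to a weak limit first and proving weak-strong uniqueness afterwards follows \cite{BDS,HLa}. Two ingredients are specific to this article. The first is a relative stress-energy tensor for the limiting measures. It only uses the surface tensions of $W$, and it does not presuppose equipartition of energy. The second is a formula for the calibration. Calibrations for mean curvature flow were constructed for planar networks in \cite{FHLS} and for double bubbles in \cite{HLb}. We write the partition as the `argmax' of suitably normalized smooth scores, and this treats junctions of all orders in all dimensions at once.

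Section \ref{section background} fixes the assumptions and describes the limiting motion. In Section \ref{section limit}, we state the main results and prove them with the help of a calibration, which is constructed in Section \ref{section calibration}. Section \ref{section conclusion} discusses what remains open.

\section{Background Material}\label{section background}

\subsection{Multi-well potentials}

Throughout, $d\geq2$ and $\alpha\geq0$ are fixed. Our first assumption is the following.
\begin{itemize}
\item[(W1)] $W\in C^1(\R^m)$ is non-negative, vanishes exactly at $k\geq2$ points $a_1,\dots,a_k$, and satisfies $\liminf_{\|u\|\to\infty}W(u)/\|u\|^2>0$.
\end{itemize}
Let $d_W(a,b)$ be the infimum of $\int\sqrt{2W(\gamma)}\,\|\gamma'\|$ over $C^1$-curves $\gamma$ from $a$ to $b$. The surface tensions are $\sigma_{ij}=d_W(a_i,a_j)$. They are positive for $i\neq j$, and they are the weights of the perimeter in the $\Gamma$-limit of $F_\eps$ \cite{Bal}. Our second assumption is the admissibility condition of \cite{FHLS}.
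\begin{itemize}
\item[(W2)] There are affinely independent points $q_1,\dots,q_k\in\R^{k-1}$ with $\|q_i-q_j\|=\sigma_{ij}$.
\end{itemize}
For $k=2$ this always holds, and for $k=3$ it is the strict triangle inequality. It also holds if all tensions are equal. By permutation symmetry, this is the case for the potentials
\[
W(u)=\sum_{i=1}^kW_{1D}(u_i)+\lambda\Big(1-\sum_{i=1}^ku_i\Big)^2,\qquad 0<\lambda\leq\infty,
\]
of \cite{ADG}, where $W_{1D}$ has wells at $0$ and $1$. For $\lambda=\infty$, we identify the hyperplane $\sum_iu_i=1$ with $\R^{k-1}$.

\subsection{The stress-energy tensor}

We write $z=(t,x)\in\R^{1+d}$ and $e_0=(1,0)$. The indices $\mu,\nu$ run from $0$ to $d$, are summed when repeated, and are raised and lowered with the Minkowski metric $\eta=\mathrm{diag}(-1,1,\dots,1)$. The Minkowski product is $\langle\cdot,\cdot\rangle$, and $|\xi|^2=\langle\xi,\xi\rangle$ may have either sign. Euclidean norms are denoted by $\|\cdot\|$. The spatial gradient is $\nabla f$ and the space-time differential is $\d f=(\partial_tf,\nabla f)$. For a vector field $X$ and a covector field $\xi$, we set
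\[
Xf=X^\mu\partial_\mu f,\qquad(\Lie\xi)_\mu=X^\nu\partial_\nu\xi_\mu+\xi_\nu\,\partial_\mu X^\nu,\qquad\Div_\alpha\xi=\partial_\mu\xi^\mu-\alpha\,\xi_0 .
\]
Thus \eqref{eq pde} reads $\Div_\alpha\d u=\eps^{-2}\nabla W(u)$.

For a positive semi-definite symmetric matrix $Q=(Q_{\mu\nu})$ and $w\geq0$, let
\[
\tr Q=\eta^{\mu\nu}Q_{\mu\nu},\qquad\|Q\|_1=\sum_{\mu=0}^dQ_{\mu\mu},\qquad S[Q,w]=Q-\Big(\frac12\tr Q+w\Big)\eta .
\]
The stress-energy tensor of a solution $u_\eps$ is $S^\eps=S[Q^\eps,w^\eps]$, where
\[
Q^\eps_{\mu\nu}=\eps\,\partial_\mu u_\eps\cdot\partial_\nu u_\eps,\qquad w^\eps=\frac{W(u_\eps)}\eps .
\]
The total energy density is $e_\eps=S^\eps_{00}=\frac12\|Q^\eps\|_1+w^\eps$. We collect the initial energy and momentum densities in
\[
\tau^\eps=\big(S^\eps_{0\nu}(0,\cdot)\big)_\nu=\big(e_\eps,\ \eps\,\partial_tu_\eps\cdot\nabla u_\eps\big)\big|_{t=0}.
\]

All our statements are local. We fix $0<T<R$ and work in the truncated backward light cone
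\[
\Cone=\{(t,x):0\leq t<T,\ \|x\|<R-t\},
\]
which contains its base $\{0\}\times B_R$. The product rule and \eqref{eq pde} give $\partial^\mu S^\eps_{\mu\nu}=\alpha\,Q^\eps_{0\nu}$. Hence $(Q,w,\tau)=(Q^\eps,w^\eps,\tau^\eps)$ and $S=S[Q,w]$ satisfy
\begin{equation}\label{eq balance}
\int_\Cone S^{\mu\nu}\partial_\mu Z_\nu+\alpha\,Q(e_0,Z)=\int_{B_R}Z^\nu(0,\cdot)\,\tau_\nu\qquad\forall\ Z\in C_c^1(\Cone;\R^{1+d}).
\end{equation}
By a \emph{solution in $\Cone$} we mean a $C^2$-solution or, if $\nabla W$ is globally Lipschitz, the restriction of a solution of class $C^0_tH^1_{loc}\cap C^1_tL^2_{loc}$. Solutions of the second kind exist globally for all data in $H^1_{loc}\times L^2_{loc}$ by Duhamel's formula. They satisfy \eqref{eq balance} because they are limits of $H^2_{loc}$-solutions.

The speed of propagation is controlled by the classical dominant energy condition.

\begin{lemma}\label{lemma dominant}
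Let $Q\geq0$, $w\geq0$, $S=S[Q,w]$ and $X=(1,V)$ with $\|V\|<1$. Then $J^\mu=-S^{\mu\nu}X_\nu$ satisfies
\[
J^0\geq\frac{1-\|V\|}2\,\|Q\|_1+w\qquad\text{and}\qquad\|(J^1,\dots,J^d)\|\leq J^0 .
\]
\end{lemma}

\begin{proof}
We have $J^0=\frac12\|Q\|_1+w+Q(e_0,(0,V))$, and the modulus of the last term is at most $\frac12\|V\|\,\|Q\|_1$. The second inequality is preserved under sums, so it suffices to check two cases. If $Q=0$, then $J=wX$. If $Q=\beta\otimes\beta$ and $w=0$, then $J=-\beta(X)\beta+\frac12|\beta|^2X$, so $|J|^2=\frac14(|\beta|^2)^2|X|^2\leq0$.
\end{proof}

We will use test functions of the form
\begin{equation}\label{eq cutoff}
\varphi(t,x)=b(t)\,\vartheta(R-t-\|x\|),
\end{equation}
where $0\leq b\in C^1_c([0,T))$ and $\vartheta$ is smooth and non-decreasing, with $\vartheta=0$ near $(-\infty,0]$ and $\vartheta=1$ on $[R-T,\infty)$. For $J$ as in Lemma \ref{lemma dominant},
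\begin{equation}\label{eq flux}
-J^\mu\partial_\mu\varphi\geq-b'\,\vartheta\,J^0 .
\end{equation}
Taking $Z=\varphi\,e_0$ in \eqref{eq balance}, we obtain the usual local energy estimate
\begin{equation}\label{eq energy}
\int_{B_{R-t}}e_\eps(t,x)\,\d x\leq\int_{B_R}e_\eps(0,x)\,\d x\qquad\forall\ t\in[0,T).
\end{equation}

\subsection{Smooth partitions and the limiting motion}\label{section classical}

Let $U$ be a relatively open subset of $[0,\infty)\times\R^d$. Smooth always means $C^\infty$, up to $t=0$.

\begin{definition}\label{definition partition}
A \emph{smooth partition} of $U$ is a family $E=(E_1,\dots,E_k)$ of relatively closed sets which cover $U$ and have the following property. For $z\in U$, let $I=I(z)=\{i:z\in E_i\}$. Then there are smooth functions $y_i$, $i\in I$, such that
\[
E_i=\Big\{y_i=\max_{l\in I}y_l\Big\}\quad\text{near }z,
\]
and $\big|\sum_{i\in I}c_i\,\d y_i(z)\big|^2>0$ for all $c\neq0$ with $\sum_ic_i=0$.
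\end{definition}

We call the $y_i$ \emph{scores}. The last condition says that interfaces and junctions are slower than light. It implies that the vectors $\nabla y_i(z)$ are affinely independent. Up to a diffeomorphism, the partition thus looks like two half-spaces if $|I|=2$, like a triple junction if $|I|=3$, like the cone over the edges of a tetrahedron if $|I|=4$, and so on.

For $i\neq j$, the interface $\Gamma_{ij}=E_i\cap E_j$ has the space-time unit normal
\[
N_{ij}=\frac{\d(y_i-y_j)}{|\d(y_i-y_j)|}=\omega_{ij}\,(v_{ij},n_{ij}),\qquad\|n_{ij}\|=1,\qquad\omega_{ij}=(1-v_{ij}^2)^{-1/2}.
\]
We call $z\in\Gamma_{ij}$ a \emph{two-phase point} if $I(z)=\{i,j\}$ and $t>0$. Such points are dense in $\Gamma_{ij}$, and $\Gamma_{ij}$ is a smooth hypersurface near them. In particular, $N_{ij}$ does not depend on the choice of scores.

Near a two-phase point, let $r(t,\cdot)$ be the signed distance to the time slice $\Gamma_{ij}(t)$, positive in $E_i$. As in \cite{ADG}, the quantities in \eqref{eq law} are $v=\partial_tr$ and $h=\Delta r$. The value of $\Div_\alpha N_{ij}$ on $\Gamma_{ij}$ is the same for all extensions of $N_{ij}$ of unit length, since the normal derivative does not contribute. For the extension $\omega\,\d r$ with $\omega=(1-v^2)^{-1/2}$, we have $\nabla\omega\cdot\nabla r=0$, and therefore
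\[
\Div_\alpha N_{ij}=\omega h-\partial_t(\omega v)-\alpha\,\omega v=\omega^3\big((1-v^2)(h-\alpha v)-\partial_tv\big).
\]

\begin{definition}
A smooth partition is a \emph{classical solution} if, for all distinct $i,j,l$,
\begin{align}
\Div_\alpha N_{ij}&=0&&\text{at the two-phase points of }\Gamma_{ij},\label{eq law covariant}\\
\sigma_{ij}N_{ij}+\sigma_{jl}N_{jl}+\sigma_{li}N_{li}&=0&&\text{on }E_i\cap E_j\cap E_l.\label{eq young covariant}
\end{align}
\end{definition}

We have just seen that \eqref{eq law covariant} is \eqref{eq law}. The spatial part of \eqref{eq young covariant} is \eqref{eq young}. It implies the temporal part, because the three normals annihilate a common vector $(1,V)$ tangent to the junction. Since \eqref{eq young covariant} is Lorentz invariant, it is the ordinary Young's law for an observer who moves with the junction.

The Minkowski area measure of $\Gamma_{ij}$ is $\mathcal A_{ij}=\omega_{ij}^{-1}\,\Haus|_{\Gamma_{ij}(t)}\,\d t$, and $\d1_{E_i}=\sum_{j\neq i}N_{ij}\mathcal A_{ij}$. We associate to $E$ the function $u_E=\sum_ia_i1_{E_i}$ and the measures
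\begin{gather*}
Q_E=\sum_{i<j}\sigma_{ij}\,N_{ij}\otimes N_{ij}\,\mathcal A_{ij},\qquad w_E=\frac12\sum_{i<j}\sigma_{ij}\,\mathcal A_{ij},\\
\tau_E=\sum_{i<j}\sigma_{ij}\,\omega_{ij}\,(1,v_{ij}n_{ij})\,\Haus|_{\Gamma_{ij}(0)}.
\end{gather*}

\section{The Vector-Valued Accelerated Allen-Cahn Equation}\label{section limit}

\subsection{Singular limit}

Weak convergence of measures is denoted by $\wto$ and is tested against compactly supported continuous functions. We say that initial data are \emph{well-prepared} for $E$ if, as $\eps\to0$,
\[
\sup_\eps\int_{B_R}e_\eps(0,x)\,\d x<\infty,\qquad u_\eps(0)\to u_E(0)\text{ in }L^1(B_R),\qquad\tau^\eps\wto\tau_E\text{ in }B_R.
\]

\begin{theorem}[Singular limit]\label{theorem main}
Assume (W1) and (W2). Let $E$ be a classical solution in a set $U\supset\overline\Cone$, and let $u_\eps$ be solutions of \eqref{eq pde} in $\Cone$ whose initial data are well-prepared for $E$. Then
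\[
\lim_{\eps\to0}\ \sup_{0\leq t<T}\|u_\eps(t)-u_E(t)\|_{L^1(B_{R-t})}=0,
\]
and $Q^\eps\wto Q_E$, $w^\eps\wto w_E$ in $\Cone$.
\end{theorem}

The measures $Q_E$ and $w_E$ charge neither the interior of the phases nor the junctions, so no energy is radiated or stored in the limit. The theorem applies near every point whose closed backward light cone lies in $U$. It therefore remains in force after a singularity has formed elsewhere, until a signal from that singularity arrives.

In optimization, one starts from rest. Then any recovery sequence for the $\Gamma$-limit is admissible.

\begin{corollary}[Start from rest]\label{corollary rest}
Assume (W1) and (W2). Let $E$ be a classical solution on $[0,T_*)\times\mathbb T^d$ with $v_{ij}=0$ at $t=0$. Let $u_\eps$ solve \eqref{eq pde} on $[0,T_*)\times\mathbb T^d$ with
\[
\partial_tu_\eps(0)=0,\qquad u_\eps(0)\to u_E(0)\text{ in }L^1,\qquad F_\eps(u_\eps(0))\to\sum_{i<j}\sigma_{ij}\,\Haus(\Gamma_{ij}(0)).
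\]
Then $u_\eps(t)\to u_E(t)$ in $L^1(\mathbb T^d)$, locally uniformly in $t\in[0,T_*)$, and for $0\leq t_1<t_2<T_*$,
\[
\lim_{\eps\to0}\int_{t_1}^{t_2}F_\eps(u_\eps(t))\,\d t=\int_{t_1}^{t_2}\sum_{i<j}\frac{\sigma_{ij}}2\int_{\Gamma_{ij}(t)}\Big((1-v_{ij}^2)^{1/2}+(1-v_{ij}^2)^{-1/2}\Big)\,\d\Haus\,\d t.
\]
\end{corollary}

Both statements are proved in Section \ref{section proof}.

\subsection{Generalized solutions}

Let $\chi_1,\dots,\chi_k$ be $\{0,1\}$-valued functions of bounded variation in the interior of $\Cone$ with $\sum_i\chi_i=1$. Let $\Sigma_{ij}$ be the intersection of the reduced boundaries of $\{\chi_i=1\}$ and $\{\chi_j=1\}$ in space-time, and let $m_{ij}$ be the restriction of the measure $\d\chi_i$ to $\Sigma_{ij}$. The sets $\Sigma_{ij}$ with $i<j$ are disjoint. By the structure theorem for partitions of finite perimeter \cite[Theorem 4.17]{AFP},
\begin{equation}\label{eq structure}
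\d\chi_i=\sum_{j\neq i}m_{ij},\qquad m_{ji}=-m_{ij}.
\end{equation}
Time slices of functions on $\Cone$ are extended by zero to $\R^d$.

\begin{definition}
A \emph{generalized solution} $(\chi,Q,w,\tau)$ consists of such a partition $\chi\in C^0([0,T);L^1)$, finite measures $Q\geq0$ (matrix-valued) and $w\geq0$ on the interior of $\Cone$, and a finite vector-valued measure $\tau$ on $B_R$, such that \eqref{eq balance} holds and
\begin{equation}\label{eq compatibility}
\sigma_{ij}\,m_{ij}(Y)\leq\frac12\,Q(Y,Y)+w\qquad\text{as measures, for all }Y\in\R^{1+d}\text{ and }i\neq j.
\end{equation}
\end{definition}

The balance law \eqref{eq balance} is linear in $(Q,w,\tau)$, and \eqref{eq compatibility} involves one pair of phases at a time. This is why both survive the limit.

\begin{theorem}[Compactness]\label{theorem compactness}
Assume (W1). Let $u_\eps$ be solutions in $\Cone$ with $\sup_\eps\int_{B_R}e_\eps(0,x)\,\d x<\infty$. Then every sequence $\eps\to0$ has a subsequence along which
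\[
\sup_{0\leq t<T}\Big\|u_\eps(t)-\sum_ia_i\chi_i(t)\Big\|_{L^1(B_{R-t})}\to0,\qquad Q^\eps\wto Q,\qquad w^\eps\wto w,\qquad\tau^\eps\wto\tau
\]
for a generalized solution $(\chi,Q,w,\tau)$.
\end{theorem}

\begin{proof}
{\bf Step 1. The measures.} By \eqref{eq energy}, the measures converge along a subsequence, and $Q$ and $w$ do not charge $\{t=0\}$. The identity \eqref{eq balance} passes to the limit.

{\bf Step 2. The partition.} We argue as in \cite{Bal}. The function $\psi_j=\min\{d_W(\cdot,a_j),\max_l\sigma_{lj}\}$ is bounded and Lipschitz, and its pointwise Lipschitz constant at $u$ is at most $\sqrt{2W(u)}$. Differentiating along lines, we find for every $Y\in\R^{1+d}$ that
\begin{equation}\label{eq modica}
\big|Y^\mu\partial_\mu(\psi_j\circ u_\eps)\big|\leq\sqrt{2W(u_\eps)}\,\|Y^\mu\partial_\mu u_\eps\|\leq\frac12\,Q^\eps(Y,Y)+w^\eps
\end{equation}
almost everywhere. For $Y^0=0$, this also holds on each time slice. Set $G_j=\max\{1-\psi_j/\min_{l\neq j}\sigma_{lj},\,0\}$, so that $G_j(a_l)=\delta_{jl}$.

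By \eqref{eq energy} and \eqref{eq modica}, the functions $G_j(u_\eps(t))$ are uniformly bounded in $BV(\R^d)$ and uniformly Lipschitz in $t$ with values in $L^1$. By the Arzel\`a-Ascoli theorem, a subsequence converges in $L^1$, uniformly in $t$, to a function $\chi_j$ of bounded variation in space-time. For every $\delta>0$, (W1) provides $C_\delta$ such that
\[
\Big\|u-\sum_ja_jG_j(u)\Big\|+\min_l\sum_j|G_j(u)-\delta_{jl}|\leq\delta+C_\delta W(u)\qquad\forall\ u\in\R^m.
\]
Since $\int W(u_\eps(t))\,\d x\leq C\eps$, the $\chi_j$ form a partition and $u_\eps$ converges as claimed.

{\bf Step 3. Compatibility.} We have $\psi_j(u_\eps)\to\sum_l\sigma_{lj}\chi_l$ in $L^1$. Thus \eqref{eq modica} yields
\[
\sum_l\sigma_{lj}\,\d\chi_l(Y)\leq\frac12\,Q(Y,Y)+w.
\]
By \eqref{eq structure} and $\sigma_{jj}=0$, the restriction of the left side to $\Sigma_{ij}$ is $\sigma_{ij}m_{ij}(Y)$. This proves \eqref{eq compatibility}.
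\end{proof}

\subsection{Weak-strong uniqueness}

\begin{theorem}[Stability]\label{theorem stability}
Assume (W2), and let $E$ be a classical solution in $U\supset\overline\Cone$. There is a constant $C$ such that every generalized solution with $\chi_i(0)=1_{E_i(0)}$ in $B_R$ satisfies
\[
\sup_{0\leq t<T}\sum_i\|\chi_i(t)-1_{E_i(t)}\|_{L^1(B_{R-t})}^2\leq C\,w(\Cone)\,\|\tau-\tau_E\|_{TV},
\]
where $\|\cdot\|_{TV}$ is the total variation on $B_R$. If $\tau=\tau_E$, then also $Q=Q_E$ and $w=w_E$.
\end{theorem}

The classical solution enters the proof through the following fields. We write $\rho_{ij}=\min\{1,\dist(\cdot,\Gamma_{ij})\}$ for the truncated Euclidean distance in space-time, with $\rho_{ij}=1$ if $\Gamma_{ij}=\emptyset$.

\begin{proposition}[Calibration]\label{proposition calibration}
Assume (W2), and let $E$ be a classical solution in $U$. There are a smooth vector field $X=(1,V)$ with $\|V\|<1$ and covector fields $\xi_1,\dots,\xi_k\in C^{1,1}_{loc}(U)$ with $\xi_i(X)=0$ such that the following holds for $i\neq j$. The difference $\xi_{ij}=\xi_i-\xi_j$ equals $\sigma_{ij}N_{ij}$ on $\Gamma_{ij}$. With the deficit $D_{ij}=\sigma_{ij}^2-|\xi_{ij}|^2$, we have on every compact subset of $U$
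\begin{equation}\label{eq calibration}
D_{ij}\geq c\,\rho_{ij}^2,\qquad|XD_{ij}|\leq C\rho_{ij}^2,\qquad\|\Lie\xi_{ij}\|+|\Div_\alpha\xi_{ij}|\leq C\rho_{ij}
\end{equation}
for some $c,C>0$.
\end{proposition}

In particular, $N_{ij}(X)=0$ on $\Gamma_{ij}$. We prove the proposition in Section \ref{section calibration}.

\begin{proof}[Proof of Theorem \ref{theorem stability}]
{\bf Step 1. The relative stress-energy tensor.} By \eqref{eq compatibility}, the measures $Q$, $w$ and $m_{ij}$ have densities with respect to $\mm=\|Q\|_1+w$. We denote the densities by the same letters. They satisfy \eqref{eq compatibility} at $\mm$-almost every point, first for rational $Y$ and then for all $Y$. On $\Sigma_{ij}$ with $i<j$, we drop the indices from $\sigma_{ij},m_{ij},\xi_{ij},D_{ij},\rho_{ij}$ and define
\begin{equation}\label{eq relative}
\theta=\frac{2w}{\sigma^2},\qquad\widetilde m=m-\theta\xi,\qquad\widetilde Q=Q-m\otimes\xi-\xi\otimes m+\theta\,\xi\otimes\xi,\qquad\widetilde w=\frac\theta2\,D.
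\end{equation}
Outside $\bigcup\Sigma_{ij}$, we set $\widetilde Q=Q$ and $\widetilde w=w$, and all terms which contain $m$, $\widetilde m$ or $\theta$ are read as zero. Let $\widetilde S=S[\widetilde Q,\widetilde w]$.

Rescaling $Y$ in \eqref{eq compatibility} gives $Q(Y,Y)-2s\,m(Y)+s^2\theta\geq0$ for all $s\in\R$. If we replace $s$ by $s+\xi(Y)$, this becomes $\widetilde Q(Y,Y)-2s\,\widetilde m(Y)+s^2\theta\geq0$. Consequently
\begin{equation}\label{eq positivity}
\widetilde Q\geq0,\qquad\|\widetilde m\|^2\leq\theta\,\|\widetilde Q\|_1 .
\end{equation}
Lemma \ref{lemma dominant} therefore applies to $J^\mu=-\widetilde S^{\mu\nu}X_\nu$. Together with $D\geq c\rho^2$, it shows that
\begin{equation}\label{eq coercivity}
\|\widetilde Q\|_1+\widetilde w+\theta\rho^2+\|\widetilde m\|\,\rho\leq CJ^0 .
\end{equation}

{\bf Step 2. The relative energy identity.} We claim that for $\varphi\in C_c^1(\Cone)$,
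\begin{equation}\label{eq identity}
\int_\Cone-J^\mu\partial_\mu\varphi+\varphi\,P\,\d\mm=\int_{B_R}\varphi\,X^\nu(\tau-\tau_E)_\nu ,
\end{equation}
where
\begin{equation}\label{eq production}
P=\widetilde S^{\mu\nu}\partial_\mu X_\nu+\alpha\,\widetilde Q(e_0,X)+\langle\widetilde m,\Lie\xi\rangle-\widetilde m(X)\,\Div_\alpha\xi-\frac\theta2\,XD .
\end{equation}

If $A^{\mu\nu}$ is smooth, antisymmetric and compactly supported in $\Cone$, then $\partial_\nu\partial_\mu A^{\mu\nu}=0$. Integrating by parts in $\Cone$ and then in $B_R$, we get
\[
\int_\Cone\partial_\mu A^{\mu\nu}\,\partial_\nu\chi_i=-\int_{B_R}\chi_i(0)\,\partial_\mu A^{\mu0}\,\d x=-\sum_{j\neq i}\int_{\Gamma_{ij}(0)}A^{0\nu}\,\frac{(N_{ij})_\nu}{\omega_{ij}}\,\d\Haus .
\]
In the last step, $A^{00}=0$ allowed us to replace $(0,n_{ij})$ by $(v_{ij},n_{ij})$. By approximation, the formula extends to $A\in C^1_c(\Cone)$. We apply it to $A^{\mu\nu}=\varphi\,(X^\mu\xi_i^\nu-\xi_i^\mu X^\nu)$ and sum over $i$.

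On $\Gamma_{ij}$ we have $\xi_{ij}=\sigma_{ij}N_{ij}$ and $N_{ij}(X)=0$, i.e.\ $n_{ij}\cdot V=-v_{ij}$. The right sides therefore add up to
\[
-\sum_{i<j}\int_{\Gamma_{ij}(0)}\varphi\,\frac{\sigma_{ij}}{\omega_{ij}}\,\d\Haus=-\int_{B_R}\varphi\,X^\nu(\tau_E)_\nu .
\]
On the left we use \eqref{eq structure}. Adding \eqref{eq balance} with $Z=\varphi X$, we arrive at
\[
\int_\Cone K^\mu\partial_\mu\varphi+\varphi\,P'\,\d\mm=\int_{B_R}\varphi\,X^\nu(\tau-\tau_E)_\nu ,
\]
where $\ell=\frac12\tr Q+w-\langle m,\xi\rangle$ and
\begin{align*}
K^\mu&=Q^{\mu\nu}X_\nu-m(X)\,\xi^\mu-\ell X^\mu,\\
P'&=\Big[Q^{\mu\nu}\partial_\mu X_\nu+m_\nu\big(X^\mu\partial_\mu\xi^\nu-\xi^\mu\partial_\mu X^\nu\big)\Big]+\Big[\alpha\,Q(e_0,X)-m(X)\,\partial_\mu\xi^\mu\Big]-\ell\,\partial_\mu X^\mu .
\end{align*}

It remains to see that $K=-J$ and $P'=P$. From \eqref{eq relative} and $\xi(X)=0$,
\[
\ell=\frac12\tr\widetilde Q+\widetilde w,\qquad m(X)=\widetilde m(X),\qquad Q(\cdot,X)=\widetilde Q(\cdot,X)+\widetilde m(X)\,\xi .
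\]
Hence $K^\mu=\widetilde S^{\mu\nu}X_\nu$, and the second bracket in $P'$ equals $\alpha\,\widetilde Q(e_0,X)-\widetilde m(X)\Div_\alpha\xi$. In the first bracket, we substitute $m=\widetilde m+\theta\xi$ and $Q=\widetilde Q+\widetilde m\otimes\xi+\xi\otimes\widetilde m+\theta\,\xi\otimes\xi$. The terms $\xi^\mu\widetilde m^\nu\partial_\mu X_\nu$ and $\theta\,\xi^\mu\xi^\nu\partial_\mu X_\nu$ each appear twice with opposite signs. What is left is
\[
\widetilde Q^{\mu\nu}\partial_\mu X_\nu+\widetilde m^\mu\big(\xi_\nu\partial_\mu X^\nu+X^\nu\partial_\nu\xi_\mu\big)+\frac\theta2\,X|\xi|^2=\widetilde Q^{\mu\nu}\partial_\mu X_\nu+\langle\widetilde m,\Lie\xi\rangle-\frac\theta2\,XD .
\]
This proves \eqref{eq identity}.

{\bf Step 3. Gronwall's argument.} By \eqref{eq calibration} and \eqref{eq coercivity}, every term in \eqref{eq production} is controlled by $J^0$, so $|P|\leq C_0J^0$. Let $g\in C_c([0,T))$ with $0\leq g\leq1$, and take $\varphi$ as in \eqref{eq cutoff} with
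\[
b(t)=\int_t^Te^{C_0(s-t)}g(s)\,\d s,\qquad\text{so that}\quad-b'-C_0b=g.
\]
Then \eqref{eq flux} and \eqref{eq identity} give $\int g\,\vartheta\,J^0\,\d\mm\leq2\,b(0)\,\|\tau-\tau_E\|_{TV}$. Letting $g$ and $\vartheta$ increase to $1$, we conclude that
\begin{equation}\label{eq gronwall}
\int_\Cone J^0\,\d\mm\leq2Te^{C_0T}\,\|\tau-\tau_E\|_{TV}.
\end{equation}

{\bf Step 4. Transport of the phases.} Since $N_{ij}(X)=0$, we have $X1_{E_i}=0$ in the sense of measures. By \eqref{eq positivity}, \eqref{eq coercivity} and the Cauchy-Schwarz inequality, the total variation of $X(\chi_i-1_{E_i})$ is thus at most
\[
\int_\Cone|\widetilde m(X)|\,\d\mm\leq C\,w(\Cone)^{1/2}\Big(\int_\Cone J^0\,\d\mm\Big)^{1/2}.
\]
As $\|V\|<1$, the integral curves of $X$ stay in $\Cone$ when they are followed backwards in time. They reach the base, where $\chi_i-1_{E_i}=0$. The flow of $X$ and its inverse have bounded Jacobians on $\Cone$. Integrating along the curves, we see that $\|\chi_i(t)-1_{E_i(t)}\|_{L^1(B_{R-t})}$ is bounded by a multiple of this total variation for almost every $t$, and by continuity for every $t$. With \eqref{eq gronwall}, this is the asserted estimate.

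If $\tau=\tau_E$, then $\chi_i=1_{E_i}$ and $J^0=0$, so that $\widetilde Q$, $\widetilde w$ and $\widetilde m$ vanish. Hence $Q$ and $w$ vanish outside $\bigcup\Sigma_{ij}$. On $\Sigma_{ij}\subset\Gamma_{ij}$, we have $\xi=\sigma N_{ij}$, $m=\theta\xi$ and $Q=\theta\,\xi\otimes\xi$. Since $m\,\mm=N_{ij}\mathcal A_{ij}$ there, we obtain $\theta\,\mm=\mathcal A_{ij}/\sigma$. This gives $w=w_E$ and $Q=Q_E$.
\end{proof}

\subsection{Proof of convergence}\label{section proof}

\begin{proof}[Proof of Theorem \ref{theorem main}]
By Theorem \ref{theorem compactness}, every sequence $\eps\to0$ has a subsequence which converges to a generalized solution. Since the data are well-prepared, $\chi_i(0)=1_{E_i(0)}$ and $\tau=\tau_E$. Theorem \ref{theorem stability} identifies the limit. It does not depend on the subsequence, so the whole family converges.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corollary rest}]
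The initial momentum densities vanish. Let $e^0$ be a weak limit of $e_\eps(0,\cdot)$ on $\mathbb T^d$. By \eqref{eq modica} at $t=0$, we have $\|\nabla(\psi_j\circ u_\eps)\|\leq e_\eps$. Passing to the limit and restricting to $\Gamma_{ij}(0)$ gives $e^0\geq\sigma_{ij}\Haus|_{\Gamma_{ij}(0)}$. For $i<j$ these lower bounds are mutually singular, and by assumption their masses add up to that of $e^0$. So $e^0$ is their sum, and the periodically extended data are well-prepared in every ball.

We apply Theorem \ref{theorem main} with any $T<T_*$ and large $R$. The density of $F_\eps$ is $\frac12\sum_{\mu\geq1}Q^\eps_{\mu\mu}+w^\eps$, which converges to $\sum_{i<j}\frac{\sigma_{ij}}2(\omega_{ij}^2+1)\mathcal A_{ij}$. Since $F_\eps(u_\eps(t))$ is bounded uniformly in $t$, we may integrate over $[t_1,t_2]\times\mathbb T^d$.
\end{proof}

\section{Constructing the Calibration}\label{section calibration}

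Throughout this section, $E$ is a classical solution in $U$ and all estimates are local. A vector field $X$ is \emph{tangent} to $\Gamma_{ij}$ if $N_{ij}(X)=0$ there. A function \emph{vanishes doubly} on $\Gamma_{ij}$ if it vanishes there together with its differential. We use two elementary facts.

\begin{itemize}
\item[(F1)] Let $X$ be smooth and tangent to $\Gamma_{ij}$. If $F\in C^1$ vanishes on $\Gamma_{ij}$, then so does $XF$. If $F$ is smooth and vanishes doubly on $\Gamma_{ij}$, then so does $XF$.
\item[(F2)] A Lipschitz function which vanishes on $\Gamma_{ij}$ is $O(\rho_{ij})$. A smooth function which vanishes doubly on $\Gamma_{ij}$ is $O(\rho_{ij}^2)$.
\end{itemize}

The first part of (F1) holds at two-phase points and extends by density. The second part follows from the first, since $\partial_\mu(XF)=X(\partial_\mu F)+\partial_\mu X^\nu\partial_\nu F$. Fact (F2) is Taylor's theorem.

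\subsection{Normalized scores}

A partition can be described by many families of scores. The junction condition allows us to choose one for which the slope of each difference of scores is the surface tension.

\begin{lemma}\label{lemma scores}
Let $z\in U$ and $I=I(z)$. Near $z$, there are smooth functions $\phi_i$, $i\in I$, with $\phi_i(z)=0$ and the following properties. For $i\neq j$ in $I$, the difference $f_{ij}=\phi_i-\phi_j$ satisfies
\begin{enumerate}
\item $f_{ij}=0$ and $\d f_{ij}=\sigma_{ij}N_{ij}$ on $\Gamma_{ij}$,
\item $\d f_{ij}(z)=\lambda_0\,\d(y_i-y_j)(z)$ with $\lambda_0>0$ independent of $i$ and $j$, and
\item $|\d f_{ij}|^2-\sigma_{ij}^2-2f_{ij}\,\Div_\alpha\d f_{ij}$ vanishes doubly on $\Gamma_{ij}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $|I|\geq2$ and, after subtracting the average, that $\sum_iy_i=0$. Then $y(z)=0$. Since the spatial gradients of the scores are affinely independent, there are coordinates $(y,p)$ near $z$ in which $y$ ranges over the hyperplane $\sum_iy_i=0$ and $t$ is one of the components of $p$.

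{\bf Step 1. A common factor.} The functions $\lambda_{ij}=\sigma_{ij}/|\d(y_i-y_j)|$ are smooth and positive near $z$. On $E_i\cap E_j\cap E_l$, condition \eqref{eq young covariant} reads
\[
\lambda_{ij}\,\d(y_i-y_j)+\lambda_{jl}\,\d(y_j-y_l)+\lambda_{li}\,\d(y_l-y_i)=0.
\]
By affine independence, $\lambda_{ij}=\lambda_{jl}=\lambda_{li}$ there. At each point, all pairs of phases present thus give the same value. We obtain a function $\lambda$ on $\bigcup\Gamma_{ij}$ with $\lambda=\lambda_{ij}$ on $\Gamma_{ij}$.

{\bf Step 2. Extension in one more variable.} In general, $\lambda$ has no smooth extension to space-time, but it does have one after a lift. For small $r\in\R^I$ with mean $\bar r$, let $\pi(r,p)$ be the point with coordinates $(\bar r\,\mathbf 1-r,p)$, where $\mathbf 1=(1,\dots,1)$. If $r\geq0$ and $r_i=r_j=0$, then $\pi(r,p)\in\Gamma_{ij}$.

For $A\subset I$, let $r^A$ arise from $r$ by setting the entries in $A$ to zero. If $|A|\geq2$, let $\lambda_A$ be one of the functions $\lambda_{ij}$ with $i,j\in A$. Define the smooth function
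\[
\Lambda(r,p)=\sum_{A\subset I,\ |A|\geq2}(-1)^{|A|}\,(|A|-1)\,\lambda_A\big(\pi(r^A,p)\big).
\]
We claim that
\begin{equation}\label{eq lift}
\Lambda(r,p)=\lambda(\pi(r,p))\qquad\text{if $r\geq0$ and $A_0=\{i:r_i=0\}$ has at least two elements.}
\end{equation}
For $r\geq0$, we may replace each $\lambda_A$ by $\lambda$, and $r^A$ only depends on $A'=A\setminus A_0$. Since $|A_0|\geq2$,
\[
\sum_{A''\subset A_0}(-1)^{|A'|+|A''|}\,\big(|A'|+|A''|-1\big)=0\qquad\text{for every }A'\subset I\setminus A_0.
\]
The sets with $|A|=1$, which are omitted from $\Lambda$, have coefficient zero. The omitted empty set has coefficient $-1$. So the terms with a given $A'\neq\emptyset$ cancel, and those with $A'=\emptyset$ add up to $\lambda(\pi(r,p))$. This proves \eqref{eq lift}.

{\bf Step 3. The scores.} Set\footnote{\ Similar integrals between coordinates describe the quasi-invariants of the symmetric group in \cite{BM}.}
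\[
\phi_i=\int_0^{y_i}\Lambda(s\mathbf 1-y,p)\,\d s,\qquad\text{so that}\qquad f_{ij}=\int_{y_j}^{y_i}\Lambda(s\mathbf 1-y,p)\,\d s .
\]
On $\Gamma_{ij}$, we have $f_{ij}=0$ and $\d f_{ij}=\Lambda(r,p)\,\d(y_i-y_j)$ with $r=y_i\mathbf 1-y$. Here $r\geq0$, $r_i=r_j=0$ and $\pi(r,p)=(y,p)$. Thus \eqref{eq lift} proves (1), and also (2) with $\lambda_0=\lambda(z)$.

{\bf Step 4. The law of motion.} Write $f=f_{ij}$. Since $|\d f|^2$ is constant on $\Gamma_{ij}$, at each two-phase point we have $\d|\d f|^2=c\,\d f$ for some number $c$. We insert the unit extension $\d f/|\d f|$ into \eqref{eq law covariant} and obtain
\[
\Div_\alpha\d f=\frac{\langle\d|\d f|^2,\d f\rangle}{2\,|\d f|^2}=\frac c2 .
\]
Hence $\d|\d f|^2=2\,(\Div_\alpha\d f)\,\d f$ at two-phase points, and by density on all of $\Gamma_{ij}$. This is (3).
\end{proof}

The point of (3) is that the first order error $\Div_\alpha\d f_{ij}$ is again a difference of one quantity per phase. A single correction will therefore remove it for all pairs at once.

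\subsection{The calibrating fields}

\begin{proof}[Proof of Proposition \ref{proposition calibration}]
{\bf Step 1. The transport field.} Fix $z\in U$ and scores as in Lemma \ref{lemma scores}. By (2) and Definition \ref{definition partition}, the covectors $\d f_{ij}$ span a space of constant dimension near $z$ on which $\langle\cdot,\cdot\rangle$ is positive definite. We raise indices and let $\hat e$ be the Minkowski-orthogonal projection of $e_0$ onto this space. Then $e_0-\hat e$ is smooth, is annihilated by every $\d f_{ij}$, and satisfies $|e_0-\hat e|^2=-1-|\hat e|^2<0$. Dividing by its time component gives a field $X^z=(1,V^z)$ with $\|V^z\|<1$ and $X^zf_{ij}=0$ near $z$.

We combine these fields by a smooth, locally finite partition of unity. The result is a field $X=(1,V)$ on $U$ with $\|V\|<1$ which is tangent to every $\Gamma_{ij}$. If $f_{ij}$ and $f_{ij}^z$ belong to two families of normalized scores, their difference vanishes doubly on $\Gamma_{ij}$ by (1). By (F1), so does $X^zf_{ij}=X^z(f_{ij}-f^z_{ij})$. For every family of normalized scores, we conclude that
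\begin{equation}\label{eq transport}
Xf_{ij}\text{ vanishes doubly on }\Gamma_{ij}.
\end{equation}
Below, $X^\perp$ is the space of covectors which annihilate $X$. Since $|X|^2<0$, the Minkowski product is positive definite on $X^\perp$.

{\bf Step 2. The phases present at a point.} Again fix $z\in U$ and $I=I(z)$, and let $i,j$ denote distinct elements of $I$. The covector fields $\beta_i=\d\phi_i-(X\phi_i)\,\d t$ take values in $X^\perp$. At $z$, their differences $\beta_{ij}=\beta_i-\beta_j$ equal $\d f_{ij}$, so the $\beta_i$ are affinely independent near $z$. By inverting a Gram matrix, we find smooth fields $Y$ and $Z_i$ in the span of the $\beta_{ij}$ such that
\[
\langle Y,\beta_{ij}\rangle=-\Div_\alpha\d\phi_i+\Div_\alpha\d\phi_j,\qquad\langle Z_i,\beta_{ij}\rangle=1\qquad\text{for all }i\neq j .
\]
Each of these systems reduces to $|I|-1$ independent linear equations. With a constant $M$ to be chosen, we define
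\begin{equation}\label{eq formula}
\xi_i^z=\beta_i+\phi_i\,Y-M\,g_i\,Z_i,\qquad g_i=\sum_{l\in I}\max\{y_l-y_i,0\}^2 .
\end{equation}

The function $g_i$ is of class $C^{1,1}$ and vanishes on $E_i$ together with its differential. Near $z$,
\begin{equation}\label{eq g}
c\,\rho_{ij}^2\leq g_i+g_j\leq C\rho_{ij}^2,\qquad|Xg_i|\leq Cg_i .
\end{equation}
The upper bound on $g_i+g_j$ holds because its square root is Lipschitz and vanishes on $\Gamma_{ij}$. For the lower bound, work in the coordinates $(y,p)$, raise $y_i$ and $y_j$ to $\max_ly_l$, and subtract the new average. This produces a point of $\Gamma_{ij}$ at distance $O(\sqrt{g_i+g_j})$. For the last inequality, note that $X(y_l-y_i)=O(\rho_{li})$ by (F1) and (F2). Where $y_l>y_i$, we have $g_l\leq g_i$ and hence $\rho_{li}\leq C\sqrt{g_i}$.

Write $f=f_{ij}$ and $\hat\xi_{ij}=\beta_{ij}+fY=\d f-(Xf)\,\d t+fY$. By the choice of $Y$,
\[
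F:=|\hat\xi_{ij}|^2-\sigma_{ij}^2=|\beta_{ij}|^2-\sigma_{ij}^2-2f\,\Div_\alpha\d f+f^2|Y|^2 .
\]
This smooth function vanishes doubly on $\Gamma_{ij}$ by \eqref{eq transport} and Lemma \ref{lemma scores}(3). Therefore $|F|+|XF|\leq C_1(g_i+g_j)$ near $z$, with one constant $C_1$ for all pairs. The deficit of $\xi^z_{ij}=\xi_i^z-\xi_j^z$ is
\[
D^z_{ij}=-F+2M\big(g_i\langle Z_i,\hat\xi_{ij}\rangle+g_j\langle Z_j,\hat\xi_{ji}\rangle\big)-M^2\,|g_iZ_i-g_jZ_j|^2 .
\]
Take $M=C_1+2$. On a small neighborhood of $z$, both inner products are at least $1/2$ and the modulus of the last term is at most $g_i+g_j$. Hence $D^z_{ij}\geq g_i+g_j$ there. Using \eqref{eq g}, we get
\begin{equation}\label{eq local deficit}
c\,\rho_{ij}^2\leq D^z_{ij}\leq C\rho_{ij}^2,\qquad|XD^z_{ij}|\leq C\rho_{ij}^2 .
\end{equation}

On $\Gamma_{ij}$, the field $\xi_{ij}^z$ has the same value and first derivatives as $\d f+fY$. Since $\Lie\d f=\d(Xf)$, and $\d f=\beta_{ij}$ on $\Gamma_{ij}$, it follows that
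\begin{equation}\label{eq local jets}
\xi^z_{ij}=\sigma_{ij}N_{ij},\qquad\Lie\xi^z_{ij}=0,\qquad\Div_\alpha\xi^z_{ij}=\Div_\alpha\d f+\langle\d f,Y\rangle=0\qquad\text{on }\Gamma_{ij}.
\end{equation}

{\bf Step 3. The absent phases.} The points $\xi_i^z(z)$, $i\in I$, have mutual distances $\sigma_{ij}$ in the Euclidean space $X(z)^\perp$. So there is an affine isometry from the affine span $H$ of $\{q_i:i\in I\}$ into $X(z)^\perp$ which sends $q_i$ to $\xi_i^z(z)$. For $l\notin I$, let $c_l$ be the image of the orthogonal projection of $q_l$ onto $H$. We regard $c_l$ as a constant covector and set $\xi_l^z=c_l-c_l(X)\,\d t$.

If $i\neq j$ are not both in $I$, then $q_i-q_j$ is not parallel to $H$ by (W2). The projection strictly shortens this edge, so $D^z_{ij}(z)>0$. Also $\rho_{ij}(z)>0$. On a sufficiently small neighborhood $U_z$ of $z$, the estimates \eqref{eq local deficit} are therefore true for such pairs as well, and \eqref{eq local jets} is void for them.

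{\bf Step 4. Gluing.} Let $(\zeta_z)$ be a smooth, locally finite partition of unity subordinate to the sets $U_z$, and put $\xi_i=\sum_z\zeta_z\,\xi_i^z$. These fields are of class $C^{1,1}_{loc}$ and take values in $X^\perp$. On $\Gamma_{ij}$, all the $\xi_{ij}^z$ coincide, and $\sum_z\d\zeta_z=0$. Hence \eqref{eq local jets} holds for $\xi_{ij}$ too. By (F2), this gives the last estimate in \eqref{eq calibration}.

The deficit of a convex combination is
\[
D_{ij}=\sum_z\zeta_z\,D^z_{ij}+\frac12\sum_{z,z'}\zeta_z\,\zeta_{z'}\,\big|\xi_{ij}^z-\xi_{ij}^{z'}\big|^2 .
\]
The second sum is non-negative, so $D_{ij}\geq c\rho_{ij}^2$. The components of $\xi^z_{ij}-\xi^{z'}_{ij}$ and their derivatives along $X$ are Lipschitz, and they vanish on $\Gamma_{ij}$ by (F1). They are thus $O(\rho_{ij})$. Together with \eqref{eq local deficit}, this proves $|XD_{ij}|\leq C\rho_{ij}^2$.
\end{proof}

\begin{remark}
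Condition (W2) was used only in Step 3. In Theorems \ref{theorem main} and \ref{theorem stability}, it can be replaced by the following weaker one: for every $z\in U$, there are points $q_1,\dots,q_k\in\R^{|I(z)|-1}$ with $\|q_i-q_j\|=\sigma_{ij}$ for $i,j\in I(z)$ and $\|q_i-q_j\|<\sigma_{ij}$ for all other pairs $i\neq j$.
\end{remark}

\section{Conclusion}\label{section conclusion}

For well-prepared data, and as long as the limiting motion is smooth, we have confirmed the formal singular limit of \cite{ADG} and extended it to the multi-well potentials used in classification (Theorem \ref{theorem main}). Momentum changes the behavior at junctions as well as the law of the interfaces: surface tensions balance in the rest frame of the junction, so the observed angles depend on its speed. The potential influences the limit only through its surface tensions.

The analysis has limitations. The compactness argument gives no rate in $\eps$. Smoothness requires compatibility conditions on the initial data at the junctions, and where four or more phases meet, we assume it without providing an existence theory. In the future light cone of a singularity, Theorem \ref{theorem compactness} still yields generalized solutions, but we do not claim that they are unique or obey \eqref{eq law}. Finally, our results concern continuous space and time. They do not address graphs or the large time step schemes of \cite{ADG}.

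\appendix

\section{Well-Prepared Initial Data}\label{appendix data}

\begin{lemma}
Assume (W1), and let $E$ be a classical solution in $U\supset\overline\Cone$. Then there are smooth initial data which are well-prepared for $E$.
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1)$. Choose smooth curves $\gamma_{ij}:\R\to\R^m$ with $\gamma_{ji}(s)=\gamma_{ij}(-s)$, equal to $a_j$ near $-\infty$ and to $a_i$ near $+\infty$, such that $\int\frac12\|\gamma_{ij}'\|^2+W(\gamma_{ij})\leq\sigma_{ij}+\delta$. To obtain them, traverse an almost optimal path with speed $\sqrt{2W+\delta'}$ for small $\delta'>0$ and mollify. By the Cauchy-Schwarz inequality, the product of $\int\frac12\|\gamma'_{ij}\|^2$ and $\int W(\gamma_{ij})$ is at least $\sigma_{ij}^2/4$. Hence both integrals are $\sigma_{ij}/2+O(\sqrt\delta)$.

Let $\kappa:\R\to[0,1]$ be smooth, with $\kappa=0$ on $(-\infty,-1]$ and $\kappa=1$ on $[0,\infty)$. For a set $I$ of phases and $s\in\R^I$, define $\kappa_i(s)=\prod_{l\in I}\kappa(s_i-s_l)$ and
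\[
G_I(s)=\sum_{i\in I}\frac{\kappa_i(s)}{\sum_l\kappa_l(s)}\bigg(a_i+\sum_{j\in I\setminus\{i\}}\Big(\gamma_{ij}\Big(\frac{s_i-s_j}{\sigma_{ij}}\Big)-a_i\Big)\bigg).
\]
This map is bounded and has bounded derivatives. It equals $\gamma_{ij}((s_i-s_j)/\sigma_{ij})$ if all entries other than $s_i$ and $s_j$ are below $\max_ls_l-C_\delta$. Near $\{0\}\times\overline{B_R}$, we take a finite partition of unity and normalized scores $\phi^z$, and we set $U_\eps=\sum_z\zeta_z\,G_{I(z)}(\phi^z/\eps)$.

Consider the Cauchy data of $U_\eps$ at $t=0$. Outside an $O(\eps)$-neighborhood of the interfaces, $U_\eps=u_E$. The set where three scores of some family are within $C_\delta\eps$ of their maximum has volume $O(\eps^2)$ and carries energy $O(\eps)$. In the rest of the layer around $\Gamma_{ij}$, the functions $f^z_{ij}$ differ from each other by $O(\eps^2)$ and their differentials by $O(\eps)$. For any one of them, with $s=f_{ij}/(\sigma_{ij}\eps)$, we thus have
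\[
U_\eps=\gamma_{ij}(s)+O(\eps),\qquad\d U_\eps=\gamma_{ij}'(s)\,\frac{\d f_{ij}}{\sigma_{ij}\,\eps}+O(1).
\]
On $\Gamma_{ij}$, we have $\d f_{ij}=\sigma_{ij}N_{ij}$ and $\|\nabla f_{ij}\|=\sigma_{ij}\omega_{ij}$. By the coarea formula, $\tau^\eps$ converges weakly to a measure within $O(\sqrt\delta)$ of $\tau_E$, and the limiting energy is bounded independently of $\delta$. Letting $\delta\to0$ sufficiently slowly with $\eps$ completes the proof.
\end{proof}

\section{Existence of Classical Solutions}\label{appendix existence}

This appendix is not used in the proof of Theorem \ref{theorem main}. It shows that the theorem applies to curved interfaces with accelerating junctions. We assume (W2) and $k\geq3$.

\begin{proposition}\label{proposition analytic}
Let $\mathcal J\subset\R^{1+d}$ be a real analytic submanifold of codimension two through the origin whose tangent space there contains a vector $(1,V)$ with $\|V\|<1$. Then there is a classical solution near the origin with $E_1\cap E_2\cap E_3=\mathcal J\cap\{t\geq0\}$.
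\end{proposition}

\begin{proof}
Near the origin, the Minkowski product is positive definite on the covectors normal to $\mathcal J$. By the strict triangle inequality, there are pairwise independent analytic unit normals $N_{12},N_{23},N_{31}$ along $\mathcal J$ which satisfy \eqref{eq young covariant}.

For a graph $x_d=F(t,x_1,\dots,x_{d-1})$ with induced metric $g$, equation \eqref{eq law covariant} reads $g^{ab}\partial_a\partial_bF=\alpha\,\partial_tF$. The submanifold $\mathcal J$ is not characteristic for this equation because its own induced metric is non-degenerate. After a spatial rotation, the Cauchy-Kovalevskaya theorem yields for each pair an analytic hypersurface through $\mathcal J$ with normal $N_{ij}$ which solves \eqref{eq law covariant}.

Let $H_{ij}$ be defining functions of these hypersurfaces with $\d H_{ij}(0)=\sigma_{ij}N_{ij}$. Since $H_{31}$ vanishes on $\mathcal J=\{H_{12}=H_{23}=0\}$, we can write $H_{31}=-b_1H_{12}-b_2H_{23}$ with smooth $b_1,b_2$. By \eqref{eq young covariant}, $b_1(0)=b_2(0)=1$. The scores $y_1=b_1H_{12}$, $y_2=0$, $y_3=-b_2H_{23}$ define the required partition.
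\end{proof}

For $d=2$, the initial value problem reduces to a standard one. In analogy to \cite{BR}, we parametrize the arcs of a network by $\gamma(t,s)$ with $s\in[0,1]$ and fix the tangential motion by requiring
\begin{equation}\label{eq network}
g^{ab}\,\partial_a\partial_b\gamma=\alpha\,\partial_t\gamma,\qquad g_{ab}=\langle\partial_a\Phi,\partial_b\Phi\rangle,\qquad\Phi=(t,\gamma),\qquad a,b\in\{t,s\}.
\end{equation}
This implies \eqref{eq law covariant}, because
\[
\partial_\mu N^\mu=-N(g^{ab}\partial_a\partial_b\Phi)=-\alpha\,N\big((0,\partial_t\gamma)\big)=\alpha N_0 .
\]
The boundary conditions at a junction are that the three velocities $\partial_t\gamma$ agree and that \eqref{eq young} holds. As usual, initial data are called \emph{compatible} if these conditions and all their time derivatives, computed from \eqref{eq network}, hold at $t=0$.

\begin{proposition}
Consider a partition of $\mathbb T^2$ by finitely many smooth regular embedded arcs which meet only at their end points. Assume that exactly three arcs and three different phases meet at each end point. For smooth compatible initial data with $\|\partial_t\gamma\|<1$, there is a classical solution with these data on $[0,T_*)\times\mathbb T^2$ for some $T_*>0$.
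\end{proposition}

\begin{proof}
We use the following classical result, see \cite[Chapter 4]{LY} and \cite[Chapter 11]{BS}. Consider a system $\partial_t\mathbf u+A(\mathbf u)\,\partial_s\mathbf u=B(\mathbf u)$ on an interval, with smooth coefficients, where $A$ is smoothly diagonalizable with real non-zero eigenvalues. At each end, impose smooth boundary conditions whose linearization at the initial state is bijective on the span of the eigenvectors whose characteristics enter the interval. Then smooth compatible data have a smooth solution for a short time.

We take $\mathbf u=(\partial_t\gamma,\partial_s\gamma)$. Since $g^{tt}<0<g^{ss}$, the system \eqref{eq network} has one positive and one negative speed $c$, with eigenvectors $(b,-b/c)$ for $b\in\R^2$. We cut each arc at its midpoint and orient the halves so that all junctions lie at $s=0$. At the midpoints, we impose continuity of $\mathbf u$ in the original parametrization. This is admissible because the two eigenspaces are complementary, and the halves fit together smoothly because $g^{ss}\neq0$.

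At a junction, there are six conditions and six entering modes. Consider an element of the kernel. By the condition on the velocities, it has the form $(b,-b/c_p)$ on the arcs $p=1,2,3$ with one common $b$, which we identify with $(0,b)$. Let $\dot N_p$ be the resulting variation of the cyclically oriented normal $N_p$. Differentiating $|N_p|^2=1$ and $N_p(\partial_a\Phi)=0$ gives
\[
\langle\dot N_p,N_p\rangle=0,\qquad\dot N_p(\partial_t\Phi)=-N_p(b),\qquad\dot N_p(\partial_t\Phi+c_p\,\partial_s\Phi)=0 .
\]
The null vector in the last equation is a multiple of $\partial_t\Phi+a\,T_p$. Here $a=(1-\|\partial_t\gamma\|^2)^{1/2}$, and $T_p$ is the unit vector orthogonal to $\partial_t\Phi$ which is tangent to the $p$-th interface and points into it. On the plane orthogonal to $\partial_t\Phi$, we therefore have $\dot N_p=N_p(b)\,T_p/a$.

The spatial part of $\sum_p\sigma_p\dot N_p$ vanishes by the linearization of \eqref{eq young}. This sum also annihilates $\partial_t\Phi$, so it is zero. The same quarter turn maps each $T_p$ to $N_p$, whence $\sum_p\sigma_pN_p(b)\,N_p=0$. Evaluating at $b$ gives $N_p(b)=0$ for all $p$, so $b=0$.

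Thus a smooth solution exists, and the arcs remain embedded and disjoint away from their ends for a short time. Since $\sum_p\sigma_pT_p=0$, all angles at a junction are less than $\pi$. Scores are then obtained as in the proof of Proposition \ref{proposition analytic}.
\end{proof}

For example, a network at rest is compatible if it satisfies Young's law, is parametrized with constant speed, and has curvature which vanishes to infinite order at the junctions.

\end{document}
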